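\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A Short Proof of Asymptotic Normality\\ for Stochastic Optimizers and Their Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Tan base their tests for rank allocation in low-rank adaptation on a central limit theorem for stochastic approximation, which covers both the last iterate and the Polyak--Ruppert average. We give a short, self-contained proof of that theorem under its original assumptions. The drift matrix need not be symmetric, the noise covariance may be singular, and the moment bounds may have random constants. Both limits are instances of one lemma, applied with the Jacobian for the last iterate and with the matrix $-I/2$ for the average. The lemma follows from a one-step inequality for characteristic functions, in the tradition of Fabian, whose two error terms telescope. The proof uses no martingale central limit theorem, no auxiliary process, and no limit of covariance matrices. The limit theorems for AdamW, Adam, Adafactor, and the component scores follow.
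\end{abstract}

\section{Introduction}

Statistical inference from a training run requires the limiting distribution of the iterates. A recent example is the method of Gao and Tan~\cite{GT}, which prunes components of a low-rank adaptation (LoRA) model according to p-values computed along the trajectory of an optimizer. Its justification rests on a central limit theorem (CLT) for a general stochastic recursion \cite[Theorem~1]{GT}. Their results for AdamW and for the component scores are derived from that theorem.

The usual proof, which \cite{GT} also follows, has several parts. One solves the linearized recursion with products of matrices, computes the limiting covariance of the resulting martingale array, checks a Lindeberg condition, and bounds a weighted sum of nonlinear remainders. The average then needs a second decomposition and a second appeal to the martingale CLT. In this paper, we replace these parts by a single estimate on one step of the recursion.

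\subsection{Overview: One Recursion for Both Limits}

Consider a recursion
\begin{equation}\label{eq:model}
u_{t+1}=B_tu_t+\sqrt{h_t}\,(\xi_t+b_t),\qquad B_t=I+h_tA+o(h_t),
\end{equation}
with $A+A^\top\prec0$, martingale-difference noise $\xi_t$ of limiting covariance $Q$, and a small remainder $b_t$. If $AS+SA^\top+Q=0$, then one step preserves the law $\N(0,S)$ up to an error $o(h_t)$. We compare the characteristic function of $u_t$ directly with that of this law, following a single frequency $\theta_t=B_t^\top\theta_{t+1}$ backward in time.

A step produces two errors. The Taylor error is a vanishing multiple of $|\theta_{t+1}|-|\theta_t|$. The localization error is the probability that a moment bound fails for the first time at that step. Both telescope, and so $u_t\dto\N(0,S)$.

Now let $z_t\to0$ be the iterates of an algorithm with step sizes $\gamma_t$ and Jacobian $J$. In suitable coordinates, both of the sequences
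\[
\frac{z_t}{\sqrt{\gamma_t}}
\qquad\text{and}\qquad
\frac1{\sqrt t}\Bigl(\frac{z_t}{\gamma_{t-1}}-J\sum_{k<t}z_k\Bigr)
\]
satisfy \eqref{eq:model}, the first with $A=J$ and the second with $A=-I/2$. This gives the two limit theorems.

\subsection{Related Literature and Contributions}

Asymptotic normality of stochastic approximation goes back to Chung~\cite{Chung} and Sacks~\cite{Sacks}, and the averaged theorem to Ruppert~\cite{Ruppert} and Polyak and Juditsky~\cite{PJ}. Proofs under local hypotheses are given by Pelletier~\cite{Pelletier}, Lelong~\cite{Lelong}, and Fort~\cite{Fort}. They go through martingale arrays and also treat situations that we do not, such as multiple targets, truncation, or Markovian noise. Recent work gives quantitative Gaussian approximations under stronger hypotheses~\cite{Haque,KS}. For Adam-type methods, see also~\cite{AH,BB,DJ}.

The closest earlier argument is Fabian's~\cite{Fabian}, of which Renlund~\cite[Section~2]{Renlund} gives a detailed one-dimensional account. The one-step recursion for characteristic functions is Fabian's idea, and so is keeping a factor $|\theta|$ in its error. That proof compares the characteristic function with a recursively defined surrogate. It identifies the limit of the surrogate by analyzing a second recursion with Gaussian noise. It then passes from an idealized linear process to the actual one through Egorov's theorem and a further comparison. Fabian's theorem assumes a symmetric drift matrix (see \cite{Hernandez} for an extension) and a deterministic bound on the conditional covariance, and it does not treat averages. It therefore does not contain the theorem of~\cite{GT}.

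Two other ingredients are borrowed. The localized mean-square bound in Lemma~\ref{lem:moment} is standard; compare \cite[Lemma~3.1]{Lelong} and \cite[Proposition~3.1]{Fort}. The corrected sum displayed above is the familiar summation by parts for averaged iterates, written one step at a time. Averages have also been viewed as recursions with step $1/t$ before, in the two-time-scale literature~\cite{KT,MP} and, for sample means, in~\cite[Section~4.3]{Haque}.

Our contribution is the proof, since the limit theorems themselves are known. It simplifies the arguments above in three ways.
\begin{itemize}
\item The comparison is with the limiting Gaussian itself, and the Lyapunov equation is the only fact needed about it. This removes the surrogate, the Gaussian recursion, the covariance limit, and any spectral decomposition.
\item Localization and the remainder both enter the one-step inequality for the actual process. This removes the idealized process and Egorov's theorem. Since the errors telescope, we also need neither Chung's lemma nor asymptotics of weighted sums.
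\item The averaged theorem is a second instance of the same lemma, so it needs no separate CLT.
\end{itemize}

\subsection{Organization and Notation}

Section~\ref{sec:theory} states the general theorem and its consequences for adaptive optimizers. Section~\ref{sec:scores} treats the component scores, and Section~\ref{sec:conclusion} concludes. The complete proof of the general theorem consists of Appendices~\ref{app:prep}--\ref{app:main} and~\ref{app:lemmas}. Besides elementary probability, including L\'evy's continuity theorem and Slutsky's theorem, it uses only the solvability of the Lyapunov equation.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The filtration $\{\F_t\}$ records the information available before update $t$, and $\E_t=\E[\,\cdot\mid\F_t]$. An almost sure $O(\cdot)$ bound may have a random constant and hold from a random time onward. A matrix is Hurwitz if all its eigenvalues have negative real part. Gaussian laws may be degenerate. Squares, square roots, and quotients of vectors are taken entrywise.

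\section{Asymptotic Theory for Stochastic Optimization}\label{sec:theory}

We first state the theorem for a general recursion and then specialize it to adaptive optimizers.

\subsection{General Stochastic Recursion}

Let $\{z_t\}_{t\ge1}$ be an adapted sequence in $\R^d$ satisfying
\begin{equation}\label{eq:SA}
z_{t+1}=z_t+\gamma_t\bigl(F(z_t)+\xi_t+r_t\bigr),\qquad
\gamma_t=\gamma_0t^{-\kappa},\quad \gamma_0>0,\quad \tfrac12<\kappa<1,
\end{equation}
where $\xi_t$ and $r_t$ are $\F_{t+1}$-measurable. Put $\bar z_t=t^{-1}\sum_{k=1}^tz_k$. The hypotheses are those of \cite[Assumption~1]{GT}.

\begin{assumption}\label{ass:A}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=3.2em]
\item \textbf{Convergence.} $z_t\to z^\star$ a.s.\ for a point $z^\star$ with $F(z^\star)=0$.
\item \textbf{Smoothness.} $F$ has a Lipschitz derivative near $z^\star$. Write $J=\nabla F(z^\star)$.
\item \textbf{Noise.} $\E_t\xi_t=0$, and $\sup_t\E_t|\xi_t|^{2+\delta}<\infty$ a.s.\ for some $\delta>0$.
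\item \textbf{Covariance.} $Q_t:=\E_t[\xi_t\xi_t^\top]\to Q$ a.s.\ for a deterministic $Q\succeq0$.
\item \textbf{Stability.} $J$ is Hurwitz.
\item \textbf{Remainder.} $\E_t|r_t|^2=O(\gamma_t^2)$ a.s.
\end{enumerate}
\end{assumption}

\noindent\textbf{Remarks.}
The bounds in (A3) and (A6) are random, so the iterates need not have finite moments. From (A6) we use only its consequence
\begin{equation}\label{eq:weak}
\E_t|r_t|=O(\gamma_t)\quad\text{and}\quad\E_t|r_t|^2=O(1)\qquad\text{a.s.}
\end{equation}
This weaker condition is useful for Adafactor.

\begin{theorem}[Central limit theorem for the general recursion]\label{thm:main}
Under Assumption~\ref{ass:A},
\begin{equation}\label{eq:limits}
\gamma_t^{-1/2}(z_t-z^\star)\dto\N(0,\Sigma),\qquad
\sqrt t\,(\bar z_t-z^\star)\dto\N(0,J^{-1}QJ^{-\top}),
\end{equation}
where $\Sigma\succeq0$ is the unique solution of $J\Sigma+\Sigma J^\top+Q=0$. The same conclusions hold if (A6) is replaced by \eqref{eq:weak}.
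\end{theorem}

\noindent\textit{Proof sketch.}
Expanding $|z_{t+1}-z^\star|^2$ shows that the localized mean-square error is $O(\gamma_t)$ (Lemma~\ref{lem:moment}). Hence the remainders are small enough for the limit theorem for \eqref{eq:model} (Lemma~\ref{lem:gauss}), which we apply twice. The full proof is in Appendix~\ref{app:main}.

\subsection{Central Limit Theory for AdamW}

Let $f(x)=\E\,\mathcal L(x;\zeta)$ be a continuously differentiable objective, and let $q(x)=\E[\nabla\mathcal L(x;\zeta)^{2}]$. The stochastic gradient $g_t=\nabla\mathcal L(x_t;\zeta_t)$ uses a fresh sample, so that $\E_tg_t=\nabla f(x_t)$ and $\E_tg_t^2=q(x_t)$. In the form studied in~\cite{GT}, AdamW is
\begin{equation}\label{eq:adamw}
\begin{aligned}
m_{t+1}&=m_t+\alpha\gamma_t(g_t-m_t),\qquad
v_{t+1}=v_t+\beta\gamma_t(g_t^2-v_t),\\
x_{t+1}&=x_t-\gamma_t\frac{m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}-\gamma_t\lambda x_t,
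\end{aligned}
\end{equation}
with $\alpha,\beta,\varepsilon>0$ and $\lambda\ge0$. As the update requires, $v_t\ge0$ throughout. The state is $z=(x,m,v)$, and the mean field is
\[
F(z)=\Bigl(-\frac{m}{\sqrt v+\varepsilon}-\lambda x,\ \ \alpha\bigl(\nabla f(x)-m\bigr),\ \ \beta\bigl(q(x)-v\bigr)\Bigr).
\]
Put $\xi^g_t=g_t-\nabla f(x_t)$ and $w_t=\bigl(\xi_t^g,\ (\xi_t^g)^2-\E_t(\xi_t^g)^2\bigr)$. The next conditions are those of \cite[Assumption~2]{GT}.

\begin{assumption}\label{ass:B}\leavevmode
\begin{enumerate}[label=(B\arabic*),leftmargin=3.2em]
\item \textbf{Convergence.} The state converges a.s.\ to a zero $z^\star$ of $F$, and all entries of $v^\star$ are positive.
\item \textbf{Smoothness.} $\nabla f$ and $q$ have Lipschitz derivatives near $x^\star$.
\item \textbf{Noise.} $\sup_t\E_t|\xi^g_t|^{4+\delta}<\infty$ a.s.\ for some $\delta>0$.
\item \textbf{Covariance.} $\E_t[w_tw_t^\top]\to V$ a.s.\ for a deterministic matrix
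$V=\begin{pmatrix}Q^g&R^g\\R^{g\top}&\widehat Q^g\end{pmatrix}$.
\item \textbf{Stability.} $J=\nabla F(z^\star)$ is Hurwitz.
\end{enumerate}
\end{assumption}

\begin{theorem}[Central limit theorem for AdamW]\label{thm:adamw}
Under Assumption~\ref{ass:B}, the state $z_t=(x_t,m_t,v_t)$ satisfies Assumption~\ref{ass:A}, and hence \eqref{eq:limits}, with $Q=MVM^\top$ and
\[
J=\begin{pmatrix}-\lambda I&-D&C\\ \alpha H&-\alpha I&0\\ \beta\nabla q(x^\star)&0&-\beta I\end{pmatrix},
\qquad
M=\begin{pmatrix}0&0\\ \alpha I&0\\ 2\beta\diag(m^\star)&\beta I\end{pmatrix}.
\]
Here
\[
H=\nabla^2f(x^\star),\qquad
D=\diag\Bigl(\frac1{\sqrt{v^\star}+\varepsilon}\Bigr),\qquad
C=\diag\Bigl(\frac{m^\star}{2\sqrt{v^\star}(\sqrt{v^\star}+\varepsilon)^2}\Bigr).
\]
\end{theorem}

\noindent\textit{Proof sketch.}
We use the reduction to \eqref{eq:SA} given in~\cite{GT}. The noise is a convergent $\F_t$-measurable matrix times $w_t$, and the remainder is bounded by the increments of $m_t$ and $v_t$. Appendix~\ref{app:adamw} has the details. Multiplying out $MVM^\top$ gives the blocks listed in \cite[Theorem~2]{GT}.

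\subsection{Extensions to Adam and Adafactor}

Adam is \eqref{eq:adamw} with $\lambda=0$. The unfactored version of Adafactor considered in~\cite{GT} keeps the update of $v_t$ and sets $x_{t+1}=x_t-\gamma_tg_t/(\sqrt{v_{t+1}}+\varepsilon)$. Its state is $(x,v)$ and its mean field is
\[
F(x,v)=\Bigl(-\frac{\nabla f(x)}{\sqrt v+\varepsilon},\ \ \beta\bigl(q(x)-v\bigr)\Bigr).
\]

\begin{corollary}[Adam and Adafactor]\label{cor:ext}
For either method, assume (B1)--(B4) and $\nabla^2f(x^\star)\succ0$. Then \eqref{eq:limits} holds with $J=\nabla F(z^\star)$ and $Q=MVM^\top$. For Adam, $M$ is as in Theorem~\ref{thm:adamw} with $m^\star=0$. For Adafactor, $M=\begin{pmatrix}-D&0\\0&\beta I\end{pmatrix}$.
\end{corollary}

The proof is in Appendix~\ref{app:ext}. We keep the condition $v^\star>0$ for both methods because it makes $F$ smooth near $z^\star$.

\section{Central Limit Theory for Empirical Scores}\label{sec:scores}

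The score of a rank-one LoRA component $b_{\ell,j}a_{\ell,j}^\top$ is $|a_{\ell,j}|^2|b_{\ell,j}|^2$, a polynomial in the optimizer state. Together with Theorem~\ref{thm:adamw}, the following result therefore contains \cite[Theorem~3]{GT}.

\begin{theorem}[Central limit theorem for smooth scores]\label{thm:score}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $\psi$ be a measurable real function that is twice continuously differentiable near $z^\star$, and put $\nu=\nabla\psi(z^\star)$. Then
\begin{align*}
\gamma_t^{-1/2}\bigl(\psi(z_t)-\psi(z^\star)\bigr)&\dto\N(0,\nu^\top\Sigma\nu),\\
\sqrt t\,\Bigl(\frac1t\sum_{k=1}^t\psi(z_k)-\psi(z^\star)\Bigr)&\dto\N(0,\nu^\top J^{-1}QJ^{-\top}\nu).
\end{align*}
\end{theorem}

\noindent\textit{Proof sketch.}
Linearize $\psi$. Lemma~\ref{lem:moment} bounds the quadratic errors in expectation, so they can be summed along the trajectory. See Appendix~\ref{app:score}.

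\section{Conclusion and Discussion}\label{sec:conclusion}

The last iterate and the corrected average obey the same kind of recursion, and one telescoping estimate gives both Gaussian limits. The argument also shows where the range of the step-size exponent comes from. The condition $\kappa<1$ makes the changes in step size negligible. The condition $\kappa>1/2$ is used only for averages, where errors of order $\gamma_t$ must be $o(t^{-1/2})$.

As in~\cite{GT}, almost sure convergence and stability are hypotheses, and we do not address whether they hold in a given fine-tuning problem. The proof gives no rate of convergence, since none is assumed in (A1) or (A4).

\appendix

\section{Proofs of Main Theorems}

\subsection{Preparation}\label{app:prep}

We assume (A1)--(A5) and \eqref{eq:weak}. By Jensen's inequality we may take $\delta\le1$.

\paragraph{Coordinates.}
Lyapunov's theorem \cite[Section~2.2]{HJ} states that if $A$ is Hurwitz and $Y\succeq0$, then $AX+XA^\top+Y=0$ has the unique solution $X=\int_0^\infty e^{sA}Ye^{sA^\top}ds\succeq0$, which is positive definite if $Y$ is.

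Take $P\succ0$ with $J^\top P+PJ=-I$, and replace $z$ by $P^{1/2}(z-z^\star)$. This change preserves the hypotheses and the conclusions. It replaces $J$ by $P^{1/2}JP^{-1/2}$, whose sum with its transpose is $-P^{-1}$. So we may assume that $z^\star=0$ and $J+J^\top\prec0$. By (A2), there are then $c,L>0$ and $\varrho\in(0,1]$ such that
\begin{equation}\label{eq:local}
|F(z)-Jz|\le L|z|^2\quad\text{and}\quad z^\top F(z)\le-c|z|^2\qquad\text{for }|z|\le\varrho.
\end{equation}
With $\eta_t=F(z_t)-Jz_t+r_t$, the recursion reads
\begin{equation}\label{eq:lin}
z_{t+1}=(I+\gamma_tJ)z_t+\gamma_t(\xi_t+\eta_t).
\end{equation}

\paragraph{Localization.}
For integers $t\ge n\ge2$, let $\chi_t=\chi_t^{(n)}$ be the indicator of the event that
\[
|z_k|\le\varrho\quad\text{and}\quad
\E_k\bigl[\,|\xi_k|^{2+\delta}+|r_k|^2+|r_k|/\gamma_k\bigr]\le n
\qquad\text{for all }n\le k\le t.
\]
It is $\F_t$-measurable and decreases, as $t\to\infty$, to the indicator of an event $\Omega_n$. By (A1), (A3), and \eqref{eq:weak}, almost every outcome lies in $\Omega_n$ for all large $n$. Thus $\PP(\Omega_n)\to1$. In the estimates below, constants are deterministic and may depend on $n$.

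\subsection{Main Lemmas}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Mean-square bound]\label{lem:moment}
For each $n$, we have $\E[\chi_t|z_t|^2]=O(\gamma_t)$ and $\E[\chi_t|\eta_t|]=O(\gamma_t)$.
\end{lemma}

\begin{lemma}[Gaussian limit]\label{lem:gauss}
Let $h_t>0$ and $B_t=I+h_tA+o(h_t)$ be deterministic, with $h_t\to0$, $\sum_th_t=\infty$, and $A+A^\top\prec0$. Let $S\succeq0$ solve $AS+SA^\top+Q=0$. Suppose that an adapted sequence $\{u_t\}_{t\ge2}$ satisfies
\[
u_{t+1}=B_tu_t+\sqrt{h_t}\,(\xi_t+b_t),
\]
where $\E[\chi_t|b_t|]=o(\sqrt{h_t})$ for each $n$. Then $u_t\dto\N(0,S)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The last iterate.}
By \eqref{eq:lin}, the sequence $u_t=z_t/\sqrt{\gamma_t}$ satisfies the recursion of Lemma~\ref{lem:gauss} with
\[
h_t=\gamma_t^2/\gamma_{t+1},\qquad
B_t=\sqrt{\gamma_t/\gamma_{t+1}}\,(I+\gamma_tJ),\qquad b_t=\eta_t.
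\]
Since $\kappa<1$, we have $\gamma_t/\gamma_{t+1}=1+O(1/t)=1+o(\gamma_t)$. Hence $h_t\sim\gamma_t$ and $B_t=I+h_tJ+o(h_t)$. Lemma~\ref{lem:moment} gives $\E[\chi_t|b_t|]=O(h_t)$. Lemma~\ref{lem:gauss}, with $A=J$ and $S=\Sigma$, yields the first limit.

\paragraph{The average.}
For $t\ge2$, put $y_t=z_t/\gamma_{t-1}-J\sum_{k<t}z_k$. By \eqref{eq:lin},
\[
y_{t+1}=y_t+\xi_t+b_t,\qquad b_t=\eta_t+\bigl(\gamma_t^{-1}-\gamma_{t-1}^{-1}\bigr)z_t.
\]
Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality give
\[
\E[\chi_t|b_t|]=O\bigl(t^{-\kappa}+t^{\kappa-1}t^{-\kappa/2}\bigr)=o(t^{-1/2}),
\]
because $1/2<\kappa<1$. So Lemma~\ref{lem:gauss} applies to $u_t=y_t/\sqrt t$ with
\[
h_t=1/(t+1),\qquad B_t=\sqrt{1-h_t}\,I,\qquad A=-I/2,\qquad S=Q,
\]
and $u_t\dto\N(0,Q)$. Finally,
\[
-J\sqrt t\,\bar z_t=u_t-t^{-1/2}\bigl(\gamma_{t-1}^{-1}I+J\bigr)z_t.
\]
By the first limit, the last term is $O_p((t\gamma_t)^{-1/2})=o_p(1)$. Multiplying by $-J^{-1}$ and applying Slutsky's theorem yields the second limit. \qed

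\subsection{Proof of Theorem~\ref{thm:adamw}}\label{app:adamw}

Entrywise, $g_t^2-q(x_t)=2\nabla f(x_t)\,\xi_t^g+(\xi_t^g)^2-\E_t(\xi_t^g)^2$. Hence \eqref{eq:adamw} has the form \eqref{eq:SA} with
\[
\xi_t=M_tw_t,\qquad
r_t=\Bigl(\frac{m_t}{\sqrt{v_t}+\varepsilon}-\frac{m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon},\ 0,\ 0\Bigr),
\]
where $M_t$ is $M$ with $\nabla f(x_t)$ in place of $m^\star$.

Conditions (A1) and (A5) are assumed. Condition (A2) follows from (B2) and $v^\star>0$, and differentiating $F$ gives the stated $J$. The matrix $M_t$ is $\F_t$-measurable and tends to $M$ a.s., because $m^\star=\nabla f(x^\star)$. Also $\E_tw_t=0$, and $\sup_t\E_t|w_t|^{2+\delta/2}<\infty$ a.s.\ by (B3) and Jensen's inequality. This proves (A3), and (B4) gives (A4) with $Q=MVM^\top$.

For (A6), note that for real $m,m'$, $v>0$, and $v'\ge0$,
\begin{equation}\label{eq:ratio}
\Bigl|\frac m{\sqrt v+\varepsilon}-\frac{m'}{\sqrt{v'}+\varepsilon}\Bigr|
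\le\frac{|m-m'|}{\varepsilon}+\frac{|m|\,|v-v'|}{\varepsilon^2\sqrt v},
\end{equation}
since $|\sqrt v-\sqrt{v'}|\le|v-v'|/\sqrt v$. We apply this to each entry of $r_t$. The coefficients are $\F_t$-measurable and eventually bounded, by (B1). The increments of $m_t$ and $v_t$ are blocks of $\gamma_t(F(z_t)+\xi_t)$, so their conditional second moments are $O(\gamma_t^2)$ a.s. This proves (A6), and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

Write $\psi(z_k)-\psi(z^\star)=\nu^\top(z_k-z^\star)+\rho_k$. By (A1) and Taylor's theorem, there is a constant $K$ such that, almost surely, $|\rho_k|\le K|z_k-z^\star|^2$ for all large $k$. Theorem~\ref{thm:main} gives $\rho_t=O_p(\gamma_t)$, and the first limit follows.

For the second limit, Lemma~\ref{lem:moment} and the equivalence of norms give, for each $n$,
\[
\E\Bigl[\mathbf 1_{\Omega_n}\,t^{-1/2}\sum_{k=n}^t|z_k-z^\star|^2\Bigr]=O(t^{1/2-\kappa})\to0.
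\]
Since $\PP(\Omega_n)\to1$ and finitely many terms do not affect the limit, $t^{-1/2}\sum_{k\le t}|\rho_k|\to0$ in probability. Theorem~\ref{thm:main} and Slutsky's theorem complete the proof. \qed

\section{Adam and Adafactor Optimizers}\label{app:ext}

We prove Corollary~\ref{cor:ext}. For both methods, $F(z^\star)=0$ forces $\nabla f(x^\star)=0$. The matrix $DH$ is similar to $D^{1/2}HD^{1/2}\succ0$, so its eigenvalues are positive.

\paragraph{Adam.}
Here $\lambda=0$, $m^\star=0$, and $C=0$. The eigenvalues of $J$ are therefore $-\beta$ and the roots $\mu$ of $\mu^2+\alpha\mu+\alpha\sigma=0$, where $\sigma>0$ ranges over the eigenvalues of $DH$. They all have negative real part, so Theorem~\ref{thm:adamw} applies.

\paragraph{Adafactor.}
The Jacobian is block triangular with diagonal blocks $-DH$ and $-\beta I$, so it is Hurwitz. The recursion has the form \eqref{eq:SA} with
\[
\xi_t=\begin{pmatrix}-\diag\bigl(1/(\sqrt{v_t}+\varepsilon)\bigr)&0\\2\beta\diag(\nabla f(x_t))&\beta I\end{pmatrix}w_t,
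\qquad
r_t=\Bigl(\frac{g_t}{\sqrt{v_t}+\varepsilon}-\frac{g_t}{\sqrt{v_{t+1}}+\varepsilon},\ 0\Bigr).
\]
Conditions (A1)--(A4) follow as in Appendix~\ref{app:adamw}. The bound $|r_t|\le|g_t|/\varepsilon$ gives $\E_t|r_t|^2=O(1)$. By \eqref{eq:ratio}, for large $t$,
\[
|r_t|\le\frac{|g_t|\,|v_{t+1}-v_t|}{\varepsilon^2\min_i\sqrt{v_{t,i}}},
\]
so $\E_t|r_t|=O(\gamma_t)$ by the Cauchy--Schwarz inequality. Thus \eqref{eq:weak} holds and Theorem~\ref{thm:main} applies. \qed

\section{Proofs of Main Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}

On $\{\chi_t=1\}$, the identity $\E_t\xi_t=0$ and \eqref{eq:local} give, for a constant $K_0$,
\begin{align*}
\E_t|z_{t+1}|^2
&=|z_t|^2+2\gamma_tz_t^\top\bigl(F(z_t)+\E_tr_t\bigr)+\gamma_t^2\,\E_t|F(z_t)+\xi_t+r_t|^2\\
&\le(1-2c\gamma_t)|z_t|^2+K_0\gamma_t^2.
\end{align*}
Since $\chi_{t+1}\le\chi_t$, the numbers $e_t=\E[\chi_t|z_t|^2]\le1$ satisfy $e_{t+1}\le(1-2c\gamma_t)e_t+K_0\gamma_t^2$.

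As $1/t=o(\gamma_t)$, we can choose $t_0\ge n$ such that $2c\gamma_t\le1$ and $(1-c\gamma_t)\gamma_t\le\gamma_{t+1}$ for all $t\ge t_0$. Put $K=\max(K_0/c,\,1/\gamma_{t_0})$. Then $e_t\le K\gamma_t$ holds at $t=t_0$. If it holds at some $t\ge t_0$, then $e_{t+1}\le K(1-c\gamma_t)\gamma_t\le K\gamma_{t+1}$. This proves the first bound. The second follows from $\E[\chi_t|\eta_t|]\le Le_t+n\gamma_t$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

Fix $n$ and a frequency $\theta_\circ\in\R^d$. Define
\[
p_t=\E\chi_t,\qquad
\varphi_t(\theta)=\E\bigl[\chi_te^{i\theta^\top u_t}\bigr],\qquad
G(\theta)=e^{-\theta^\top S\theta/2},\qquad
\pi_t(\theta)=1-\tfrac12h_t\theta^\top Q\theta.
\]
All estimates below are uniform over $|\theta|\le|\theta_\circ|$.

\medskip\noindent\textbf{Step 1: one step of the recursion.}
The equation for $S$ gives $S=B_tSB_t^\top+h_tQ+o(h_t)$. Expanding the exponential,
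\begin{equation}\label{eq:G}
G(\theta)=\pi_t(\theta)\,G(B_t^\top\theta)+o(h_t)|\theta|.
\end{equation}
For real $x$ and $y$, we have $|e^{i(x+y)}-1-ix+x^2/2|\le|y|+|x|^{2+\delta}$. Since $\E_t\xi_t=0$, it follows that on $\{\chi_t=1\}$,
\[
\bigl|\E_te^{i\sqrt{h_t}\,\theta^\top(\xi_t+b_t)}-\pi_t(\theta)\bigr|
\le\sqrt{h_t}\,|\theta|\,\E_t|b_t|+h_t|\theta|^2\|Q_t-Q\|+n\,h_t^{1+\delta/2}|\theta|^{2+\delta}.
\]
Multiplied by $\chi_t$, the right side has expectation $o(h_t)|\theta|$. For the first term this is the hypothesis on $b_t$. For the second it follows from (A4) by bounded convergence, as $\chi_t\|Q_t\|\le n+1$. Conditioning on $\F_t$ now gives
\begin{equation}\label{eq:phi}
\E\bigl[\chi_te^{i\theta^\top u_{t+1}}\bigr]=\pi_t(\theta)\,\varphi_t(B_t^\top\theta)+o(h_t)|\theta|.
\end{equation}
The left side differs from $\varphi_{t+1}(\theta)$ by at most $p_t-p_{t+1}$, and $0\le\pi_t(\theta)\le1$ for large $t$. Subtract \eqref{eq:G} from \eqref{eq:phi} and put $\Delta_t=|\varphi_t-G|$. We obtain a sequence $0\le\tau_t\to0$ such that, for all large $t$ and all $|\theta|\le|\theta_\circ|$,
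\begin{equation}\label{eq:step}
\Delta_{t+1}(\theta)\le\Delta_t(B_t^\top\theta)+(p_t-p_{t+1})+\tau_th_t|\theta|.
\end{equation}

\medskip\noindent\textbf{Step 2: both errors telescope.}
Since $B_tB_t^\top=I+h_t(A+A^\top)+o(h_t)$, there is $c_1>0$ with $\|B_t^\top\|\le1-c_1h_t$ for large $t$. Take any $N\ge n$ such that this bound and \eqref{eq:step} hold for all $t\ge N$. For $T>N$, set $\theta_T=\theta_\circ$ and $\theta_t=B_t^\top\theta_{t+1}$ for $N\le t<T$. Then
\[
c_1h_t|\theta_{t+1}|\le|\theta_{t+1}|-|\theta_t|,
\]
and in particular $|\theta_t|\le|\theta_\circ|$. Summing \eqref{eq:step} at $\theta=\theta_{t+1}$ over $N\le t<T$ gives
\[
\Delta_T(\theta_\circ)\le\Delta_N(\theta_N)+(p_N-p_T)+\frac{|\theta_\circ|}{c_1}\sup_{t\ge N}\tau_t.
\]
Let $T\to\infty$ with $N$ fixed. Since $\sum_th_t=\infty$, we have $\theta_N\to0$, and so $\Delta_N(\theta_N)\to\Delta_N(0)=1-p_N$ by continuity. Also $p_T\to\PP(\Omega_n)$, and $|\E e^{i\theta_\circ^\top u_T}-\varphi_T(\theta_\circ)|\le1-p_T$. Therefore
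\[
\limsup_{T\to\infty}\bigl|\E e^{i\theta_\circ^\top u_T}-G(\theta_\circ)\bigr|
\le2\bigl(1-\PP(\Omega_n)\bigr)+\frac{|\theta_\circ|}{c_1}\sup_{t\ge N}\tau_t.
\]
The left side depends on neither $N$ nor $n$. Letting $N\to\infty$ and then $n\to\infty$ shows that it is zero. L\'evy's continuity theorem gives $u_t\dto\N(0,S)$. \qed

\end{document}
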